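\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\diam}{\mathrm{diam}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the smallest barrier gain that preserves stability\\ in CBF-based control}
\author{Claude}
\date{Autonomous unpublished manuscript}

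\begin{document}
\maketitle

\begin{abstract}
We determine how large the gain $a$ of a Control Barrier Function (CBF) constraint must be for the safe controller to preserve stability. We consider fully actuated systems and a single $C^2$ barrier $h$, whose safe set is compact and connected with regular boundary. The nominal dynamics contract in a constant quadratic norm, which also defines the controller's cost. In dimension $n\geq3$, we prove that a gain preserves asymptotic stability on the whole safe set, for all such dynamics with speed at most $M$ and equilibrium anywhere in the safe set, if and only if $a\geq M\theta(h)$. Here, $\theta(h)$ is the supremum of the slope of $\log h$ over the points and directions in which $\log h$ has positive second derivative. For every smaller gain we construct a closed loop with a periodic orbit, even when the safe set is convex and the associated \emph{Projected Dynamical System} is incrementally stable. In particular, for $n\geq3$, the barriers that need no gain tuning are exactly the log-concave ones. In the plane, we obtain upper and lower bounds on the threshold.
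\end{abstract}

\section{Introduction}
Control Barrier Functions (CBFs) turn a nominal controller into a safe one \cite{ames}. At each state, a Quadratic Program (QP) selects the input closest to the nominal one among those that satisfy $\dot h\geq-ah$, where $\{h\geq0\}$ is the safe set. The designer chooses the cost matrix of the QP, the gain $a>0$, and the function $h$ that represents the safe set. Safety does not depend on these choices. Stability does, since the correction can create equilibria and periodic orbits \cite{reis,mestres_char,kiss}.

Projected Dynamical Systems (PDSs) enforce the same constraint by correcting the dynamics on the boundary only \cite{nagurney}. Delimpaltadakis and Heemels \cite{source} proved that a fully actuated CBF-controlled system is a perturbation of a PDS, which vanishes as $a\to\infty$. From this they obtained a design rule for convex safe sets and nominal dynamics that contract in a norm $\|\cdot\|_G$: use $G$ as the cost matrix, so that the PDS is incrementally stable, and take $a$ above a threshold $a_{\mathrm{stable}}$. They sketched the existence of this threshold, under further conditions on the perturbation, but gave no value for it. They also observed that every gain they tried worked in their example, and left the reason for future study. We ask how far the gain in this rule can be lowered.

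\subsection*{Contributions}
Let $h$ be a $C^2$ barrier whose safe set is compact and connected with regular boundary. Consider all nominal vector fields that contract in $\|\cdot\|_G$, have their equilibrium somewhere in the safe set, and have norm at most $M$ on that set. Our main result, Theorem \ref{thm:main}, is that in dimension $n\geq3$ the worst-case threshold over this class is exactly
\[
a_{\mathrm{stable}}=M\,\theta(h),
\]
where $\theta(h)$ is given by an explicit formula in the first two derivatives of $\log h$. The larger part of the work is the lower bound. For \emph{every} such barrier and \emph{every} gain below the threshold, we construct nominal dynamics in the class whose closed loop has a periodic orbit and an open set of non-converging trajectories.

This has three consequences for design.
\begin{itemize}
\item For $n\geq3$, a gain works for all contracting nominal dynamics, of any speed, if and only if $h$ is log-concave. Otherwise, every gain fails for some \emph{affine} nominal dynamics.
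\item If the Hessian of $h$ is Lipschitz, then $\theta(h)$ is finite exactly when the safe set is convex. If the Hessian is only H\"older continuous, $\theta(h)$ can be infinite on a convex set.
\item When $\theta(h)$ is finite, a gain proportional to the nominal Lipschitz constant $L$ suffices, whatever the contraction rate $\mu$. In contrast, we give an example where stability of the perturbed inclusion of \cite{source} requires $a\geq L^2/(\pi\mu)$.
\end{itemize}
In the plane, the gain $M\theta(h)$ is still sufficient, and we prove a lower bound that may be smaller. The two agree in the example of Section \ref{sec:example}. We do not determine the planar threshold in general.

\subsection*{Related work}
The closest result is that of Allibhoy and Cort\'es \cite{allibhoy}, who study the same closed loop, with several constraints, under the name of safe monotone flow. They prove global stability for concave barriers, with a Lyapunov function built from the optimal value of the QP. Thus the concave case of our upper bound is theirs, and so is the idea behind Lemma \ref{lem:energy}. We use that function to find a sufficient gain for non-concave barriers, and then prove that no argument can improve this gain when $n\geq3$. In \cite{dch}, the perturbation result of \cite{source} is extended to convergence of trajectories as $a\to\infty$. This yields practical stability, but no threshold.

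In \cite{mestres_char}, limit cycles are excluded for a given planar system and sufficiently large gain, and a three-dimensional limit cycle is exhibited for a spherical obstacle. Linear systems with an affine barrier are analyzed in \cite{mestres_lin,kiss}. In particular, \cite{kiss} classifies the planar single-input case. There, a non-minimum-phase zero produces a periodic orbit near a circle tangent to the switching line. Our construction also starts from such a circle, but it is fully actuated with matched cost, and the instability comes from the second derivative of $\log h$.

Finally, \cite{chen} shows that closed-loop equilibria and their local stability are, under mild conditions, the same for all barriers that represent a given set. Our result quantifies how global stability does depend on the barrier.

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for its closed unit ball, and $[s]_+:=\max\{s,0\}$. The boundary, interior and diameter of a set $\Sset$ are $\partial\Sset$, $\Int(\Sset)$ and $\diam(\Sset)$, and $d(x,\Sset)$ is the distance of $x$ to $\Sset$. For a closed convex set, $\proj_\Sset$ is the Euclidean projection and $N_\Sset(x)$ is the normal cone. We put $\lie_fh:=\nabla h^\top f$.

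Throughout, $G$ is a fixed symmetric positive-definite matrix and $\|x\|_G:=\sqrt{x^\top Gx}$. A map $\Psi:\real^n\to\real^n$ is \emph{strongly $G$-monotone}, with modulus $\mu>0$, if
\[
(x-y)^\top G\big(\Psi(x)-\Psi(y)\big)\geq\mu\|x-y\|_G^2\qquad\text{for all }x,y.
\]
We drop the prefix when $G=I$. We use the following standard fact \cite[Theorem 2.3.3]{facchinei}: if $\Psi$ is continuous and strongly monotone, and $X$ is nonempty, closed and convex, then exactly one $\xi\in X$ satisfies
\begin{equation}\label{eq:vi}
\Psi(\xi)^\top(\xi'-\xi)\geq0\qquad\text{for all }\xi'\in X.
\end{equation}

\section{Control Barrier Functions and Stability-Preserving Gains}
The safe set is $\Sset=\{x\in\real^n\mid h(x)\geq0\}$.
\begin{assumption}\label{ass:h}
The barrier $h$ has the following properties:
\begin{enumerate}
\item $h$ is twice continuously differentiable.
\item $\nabla h(x)\neq0$ whenever $h(x)=0$.
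\item $\Sset$ is compact, and its interior is nonempty and connected.
\end{enumerate}
\end{assumption}
Item 1 is slightly stronger than the Lipschitz gradient assumed in \cite{source}. By item 2, $\Int(\Sset)=\{h>0\}$, and $\Sset$ is the closure of its interior. On $\Int(\Sset)$, define
\[
\ell:=\log h,\qquad\text{so that}\qquad \nabla\ell=\frac{\nabla h}{h},\qquad \nabla^2\ell=\frac{\nabla^2h}{h}-\frac{\nabla h\nabla h^\top}{h^2}.
\]
We call $h$ \emph{log-concave} if $\Sset$ is convex and $\ell$ is concave.

Consider the system $\dot x=f(x)+u$, where the nominal controller has been absorbed into $f$. We call $f:\real^n\to\real^n$ \emph{admissible} if it is locally Lipschitz, $-f$ is strongly $G$-monotone, and its unique zero $x_e$ lies in $\Sset$. These are the requirements of \cite[Section 4]{source}, where coordinates are centered at $x_e$. For $M>0$, let
\[
\Fset_M:=\{f\text{ admissible}\mid \|f(x)\|_G\leq M\text{ for all }x\in\Sset\}.
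\]
With cost matrix $G$ and gain $a>0$, the closed loop is
\begin{equation}\label{eq:cbf}
\dot x=f_{\mathrm{cbf},a}(x):=\left\{\begin{aligned}\argmin_v\quad&\|v-f(x)\|_G^2\\ \mathrm{s.t.:}\quad&\nabla h(x)^\top v+ah(x)\geq0.\end{aligned}\right.
\end{equation}
Explicitly,
\begin{equation}\label{eq:closed}
f_{\mathrm{cbf},a}=f+\lambda G^{-1}\nabla h,\qquad \lambda:=\frac{[-\lie_fh-ah]_+}{\|\nabla h\|^2_{G^{-1}}},
\end{equation}
with $\lambda=0$ at and near the critical points of $h$ in $\Sset$. Both $\lambda$ and $f_{\mathrm{cbf},a}$ are locally Lipschitz near $\Sset$, and $\Sset$ is forward invariant because $\dot h\geq-ah$. We say that $a$ \emph{preserves stability of $f$} if, for \eqref{eq:cbf} restricted to $\Sset$, the point $x_e$ is Lyapunov stable and attracts every trajectory.

For convex $\Sset$, the PDS associated with \eqref{eq:cbf} is
\begin{equation}\label{eq:pds}
\dot x\in F(x):=f(x)-G^{-1}N_\Sset(x).
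\end{equation}
It depends on $h$ only through $\Sset$. By monotonicity of the normal cone, any two of its solutions approach each other exponentially, for every admissible $f$ \cite{oblique}.

\subsection{Main result}
Define, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq:theta}
\theta(h):=\sup\Big\{|\nabla\ell(x)^\top w|\ \Big|\ x\in\Int(\Sset),\ \|w\|_G=1,\ w^\top\nabla^2\ell(x)\,w>0\Big\}\in[0,\infty].
\end{equation}
Let $\theta_0(h)\leq\theta(h)$ be the same supremum, with $w$ restricted to scalar multiples of $G^{-1}\nabla h(x)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:h} hold, and let $a,M>0$.
\begin{enumerate}
\item If $a\geq M\theta(h)$, then $a$ preserves stability of every $f\in\Fset_M$.
\item If $n\geq3$ and $a<M\theta(h)$, then there is $f\in\Fset_M$, with $x_e\in\Int(\Sset)$, for which \eqref{eq:cbf} has
\begin{itemize}
\item a nonempty open set of initial states in $\Sset$ whose trajectories do not converge to $x_e$, and
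\item a nonconstant periodic orbit in $\Int(\Sset)$, along which $f$ coincides with an admissible affine vector field.
\end{itemize}
\item If $n=2$, the conclusion of item 2 holds whenever $a<M\theta_0(h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The formula can be read as follows. In $\Int(\Sset)$, the CBF constraint says $\dot\ell\geq-a$. When it is active, a trajectory with velocity $v$ descends $\ell$ with slope $a/\|v\|_G\geq a/M$. The correction then feeds or drains an energy function, according to the sign of $v^\top\nabla^2\ell\,v$. If $a\geq M\theta(h)$, the directions that feed energy are too shallow to activate the constraint.

Conversely, take a direction $w$ that feeds energy and is steep enough. For $n\geq3$, there is a plane in which $w$ is the direction of steepest descent. A rotation in that plane, at the right speed, activates the constraint only while moving close to the direction $w$. The correction also pushes the state out of the plane, which costs energy. However, this loss is quadratic in the size of the correction, whereas the energy supplied is linear in it.

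\section{Selecting the Barrier and the Gain}\label{sec:design}
We first derive from Theorem \ref{thm:main} which barriers need no tuning and which admit a finite threshold. We then compare it with the perturbation approach and work out an example. Assumption \ref{ass:h} is in force throughout.

\subsection{Consequences for the design rule}
\begin{corollary}\label{cor:logconcave}
Let $n\geq3$ and fix any $a>0$. The following are equivalent:
\begin{enumerate}
\item $h$ is log-concave.
\item $a$ preserves stability of every admissible $f$.
\item $a$ preserves stability of every admissible affine $f$.
\end{enumerate}
Item 1 implies item 2 in every dimension.
\end{corollary}
\begin{proof}
If $h$ is log-concave, then $\theta(h)=0$, and every admissible $f$ belongs to some $\Fset_M$. This gives item 2, which contains item 3. If item 3 holds, then $\theta(h)=0$, since otherwise Theorem \ref{thm:main}, with $M$ large, yields an admissible affine field whose closed loop has a periodic orbit. By Lemma \ref{lem:convex}, $\Sset$ is then convex. Suppose that $w^\top\nabla^2\ell(x)w>0$ for some $x,w$. Then $s\mapsto\nabla\ell(x+sw)^\top w$ has positive derivative near $s=0$, so it takes nonzero values there, contradicting $\theta(h)=0$.
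\end{proof}

\begin{proposition}\label{prop:finite}
If $\theta(h)<\infty$, then $\Sset$ is convex. If $\Sset$ is convex and $\nabla^2h$ is Lipschitz on $\Sset$, then $\theta(h)<\infty$. For $n\geq2$ and $0<\alpha<1$, the barrier
\begin{equation}\label{eq:holder}
h(x)=(x_1-\|x\|^4)(1+\|x\|^{1+\alpha})
\end{equation}
satisfies Assumption \ref{ass:h}, has a convex safe set and an $\alpha$-H\"older Hessian on it, and has $\theta(h)=\infty$.
\end{proposition}
\begin{proof}
The proof is given at the end of the Appendix.
\end{proof}
Hence, for $n\geq3$, convexity of $\Sset$ alone does not provide a gain that serves all of $\Fset_M$. On a nonconvex set no such gain exists, so the extension to prox-regular sets proposed in \cite[Remark 2]{source} has to use more information on $f$, such as its modulus.

One may also measure the nominal dynamics by their Lipschitz constant.
\begin{corollary}\label{cor:lip}
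Let $n\geq3$, $G=I$ and $0<\theta(h)<\infty$. There is $c_h>0$ such that, for every $L>0$:
\begin{enumerate}
\item Every $a\geq\theta(h)\diam(\Sset)L$ preserves stability of all admissible $L$-Lipschitz fields.
\item Every $a\in(0,c_hL]$ fails to preserve stability of some admissible affine $L$-Lipschitz field.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from $\|f(x)\|\leq L\|x-x_e\|$. For item 2, Theorem \ref{thm:main} gives an admissible affine $f_1$ whose closed loop with gain $1$ has a periodic orbit. Multiplying the field and the gain by $a$ multiplies \eqref{eq:closed} by $a$, so $af_1$ has the same orbit with gain $a$. Take $1/c_h$ to be the Lipschitz constant of $f_1$.
\end{proof}

\begin{remark}\label{rem:scope}
The lower bound concerns a controller that has to serve all of $\Fset_M$, with any set-point. The fields we construct rotate fast and are lightly damped. For a particular field, or a prescribed set-point, a smaller gain may suffice. For instance, if $\nabla h(x)^\top(x-x_e)\leq0$ on $\Sset$, then \eqref{eq:closed} shows that $\|x-x_e\|_G$ decays exponentially at every gain.
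\end{remark}

\subsection{Limits of the perturbation approach}
Theorem 3.1 of \cite{source} states that, for $a$ above an explicit value $a_*$,
\[
f_{\mathrm{cbf},a}(x)\in K_a(F(x)):=F\big((x+\sigma(a,x)\ball)\cap\Sset\big)+\sigma(a,x)\ball .
\]
The radius defined there satisfies $\sigma(a,x)\geq L\gamma(|\lie_fh(x)|/a)$. Here $L$ is the Lipschitz constant of $f$, and $\gamma$ is any class-$\mathcal K_\infty$ function with $d(x,\partial\Sset)\leq\gamma(h(x))$ on $\Sset$. The design rule of \cite{source} asks for a gain at which the inclusion $\dot x\in K_a(F(x))$ is stable. This can be far more than the closed loop needs.

\begin{proposition}\label{prop:route}
Let $n=2$, $G=I$, $\mu,\omega>0$, $\|x_c\|=1/2$, and
\[
h(x)=1-\|x-x_c\|^2,\qquad f(x)=\begin{pmatrix}-\mu&-\omega\\ \omega&-\mu\end{pmatrix}x,\qquad L=\sqrt{\mu^2+\omega^2}.
\]
Every $a>0$ preserves stability of $f$. However, if $a<L^2/(\pi\mu)$, the origin is unstable for $\dot x\in K_a(F(x))$, for any choice of $\gamma$.
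\end{proposition}
\begin{proof}
The first claim holds because $\theta(h)=0$. Since $h(x)\leq2d(x,\partial\Sset)$ and $h(\Sset)=[0,1]$, we have $\gamma(s)\geq s/2$ on $[0,1]$. Near the origin, the nonzero solutions of
\[
\dot x=f(x)+\frac{L}{2a}|\lie_fh(x)|\frac{x}{\|x\|}
\]
therefore solve the inclusion. In polar coordinates $(r,\phi)$, we have $\lie_fh=Lr\cos(\phi-\phi_0)+2\mu r^2$ for a constant $\phi_0$. Thus
\[
\dot\phi=\omega,\qquad \frac{\dot r}{r}\geq-\mu+\frac{L^2}{2a}|\cos(\phi-\phi_0)|-\frac{L\mu}{a}r .
\]
Over one turn, the first two terms have mean $L^2/(\pi a)-\mu>0$. Hence every such solution leaves a fixed small ball.
\end{proof}

\subsection{Example}\label{sec:example}
Let $n\geq2$ and $G=I$. For $\kappa\geq0$, the barriers
\[
h_\kappa(x)=\frac{1-\|x\|^2}{1+\kappa\|x\|^2}
\]
all represent the unit ball. They have the same spherical level sets and lead to the same PDS \eqref{eq:pds}. The function $h_\kappa$ is concave on the ball only for $\kappa\leq1/3$. Writing $\ell(x)=\psi(r)$ with $r=\|x\|$, we have
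\[
\psi'(r)=-\frac{2(1+\kappa)r}{(1-r^2)(1+\kappa r^2)},\qquad
\psi''(r)=-2(1+\kappa)\frac{1-(\kappa-1)r^2+3\kappa r^4}{(1-r^2)^2(1+\kappa r^2)^2}.
\]
The eigenvalues of $\nabla^2\ell$ are $\psi''$ in the radial direction and $\psi'/r<0$ in the others. Therefore
\[
\theta(h_\kappa)=\theta_0(h_\kappa)=\sup\{|\psi'(r)|\mid\psi''(r)>0\},
\]
and Theorem \ref{thm:main} is exact in the plane as well. The threshold vanishes if and only if $\kappa\leq7+4\sqrt3\approx13.93$.

For $\kappa=15$, the polynomial in the numerator of $\psi''$ is $(1-5r^2)(1-9r^2)$. So $\psi''>0$ exactly for $1/3<r<1/\sqrt5$, where $|\psi'|$ decreases, and $\theta(h_{15})=|\psi'(1/3)|=9/2$. \emph{With $h_{15}$, a gain preserves stability of every $f\in\Fset_M$ if and only if $a\geq9M/2$.} Moreover, every gain produces a periodic orbit for some admissible affine field.

It was suggested in \cite{source} that the success of all gains in its example might come from linear dynamics together with an ellipsoidal safe set. Moving the origin to the equilibrium in the case $\kappa=15$ shows that these two features are not enough. The barrier used in \cite{source} is concave, so that example has $\theta(h)=0$, and it also falls within the scope of \cite{allibhoy}.

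\section{Conclusion and Future Work}
For fully actuated systems of dimension at least three, with cost matched to the contraction norm and under Assumption \ref{ass:h}, the gains that preserve stability of all fields in $\Fset_M$ are exactly those with $a\geq M\theta(h)$. The PDS cannot reveal this threshold, since it sees only the safe set, while $\theta$ depends on the function that represents the set. Choosing that function log-concave removes the need to tune the gain for stability.

The exact planar threshold remains open when $\theta_0(h)<\theta(h)$. Other open cases are a prescribed contraction rate, several simultaneous barriers, and underactuated dynamics.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: Technical Lemmas and Proof of Theorem \ref{thm:main}}
The substitution $x\mapsto G^{1/2}x$ turns $G$ into $I$, and it respects \eqref{eq:cbf}, $\Fset_M$, $\theta$ and $\theta_0$. Also, finiteness of $\theta(h)$ does not depend on $G$. We therefore take $G=I$ below. We abbreviate $v:=f_{\mathrm{cbf},a}$ and $u:=\lambda\nabla h$, so that
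\begin{equation}\label{eq:kkt}
v=f+u,\qquad\lambda\geq0,\qquad\nabla h^\top v+ah\geq0,\qquad\lambda(\nabla h^\top v+ah)=0.
\end{equation}
Following \cite{allibhoy}, we use the optimal value of the QP, in the form
\[
E:=\tfrac12\|f\|^2-\tfrac12\|u\|^2 .
\]

\begin{lemma}\label{lem:energy}
Let $f$ be any locally Lipschitz field. Then $E=\frac12\|v\|^2+a\lambda h$ on $\Sset$. Along trajectories of \eqref{eq:cbf} in $\Sset$, for almost every $t$,
\begin{equation}\label{eq:Edot}
\dot E=v^\top\dot f+\lambda\big(v^\top\nabla^2h\,v-a^2h\big),
\end{equation}
where $\dot f=\frac{d}{dt}f(x(t))$. In $\Int(\Sset)$, the last term equals $\lambda h\,v^\top\nabla^2\ell\,v$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:energy}]
By \eqref{eq:kkt}, $\|f\|^2=\|v-u\|^2=\|v\|^2+2a\lambda h+\|u\|^2$, which is the first claim. Along a trajectory, $f$, $v$ and $\lambda$ are Lipschitz in $t$, and $\dot v=\dot f+\dot\lambda\nabla h+\lambda\nabla^2h\,v$ almost everywhere. Thus
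\[
\dot E=v^\top\dot f+\dot\lambda(\dot h+ah)+\lambda v^\top\nabla^2h\,v+a\lambda\dot h .
\]
If $\dot h+ah>0$ at some time, then $\lambda$ vanishes near that time. Hence the second term is zero. Since $\lambda\dot h=-a\lambda h$, we get \eqref{eq:Edot}. Finally, if $\lambda>0$ and $h>0$, then $\nabla h^\top v=-ah$, so $h\,v^\top\nabla^2\ell\,v=v^\top\nabla^2h\,v-a^2h$.
\end{proof}

\begin{lemma}\label{lem:convex}
If $\theta(h)<\infty$, then $\Sset$ is convex. If $\Sset$ is convex and $y\in\partial\Sset$, then $\nabla h(y)^\top(x-y)\geq0$ for all $x\in\Sset$, and $w^\top\nabla^2h(y)w\leq0$ for all $w$ orthogonal to $\nabla h(y)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $\theta=\theta(h)<\infty$. Take a segment $[x,y]\subset\Int(\Sset)$ of length $T$, and let $\psi:[0,T]\to\real$ be $\ell$ along it, parametrized by arc length. By \eqref{eq:theta}, $\psi''\leq0$ wherever $\psi'<-\theta$. So once $\psi'$ is below $-\theta$, it stays below. For each $s$, it follows that either $\psi'\geq-\theta$ on $[0,s]$, or $\psi'<0$ on $[s,T]$. In both cases $\psi(s)\geq\min\{\psi(0),\psi(T)\}-\theta T$. Hence
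\[
h\geq e^{-\theta\,\diam(\Sset)}\min\{h(x),h(y)\}\quad\text{on }[x,y].
\]
This bound shows that the set of pairs $(x,y)$ with $[x,y]\subset\Int(\Sset)$ is relatively closed in $\Int(\Sset)^2$. It is also open and nonempty. By connectedness it is all of $\Int(\Sset)^2$, so $\Int(\Sset)$ and its closure are convex.

Now let $\Sset$ be convex and $y\in\partial\Sset$. The first inequality holds because $h(y)=0$ and $h\geq0$ on $[y,x]$. If the second failed, then $h(y\pm sw)>0$ for small $s>0$. The boundary point $y$ would then be the midpoint of two interior points, which is impossible.
\end{proof}

The next lemma limits the speed of a field without destroying monotonicity. It is a Lipschitz variant of the classical extension of monotone maps with bounded range \cite{debrunner}.

\begin{lemma}\label{lem:trunc}
Let $f^\circ$ be globally Lipschitz with $-f^\circ$ strongly monotone, and let $0<m<M$. There is a globally Lipschitz $f$, with $-f$ strongly monotone, such that $\|f\|\leq M$ on $\Sset$, and $f(x)=f^\circ(x)$ at every $x\in\Sset$ with $\|f^\circ(x)\|\leq m$.
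\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Fix $p\in\Sset$. Take $\nu>0$ smaller than the modulus of $-f^\circ$, with $\nu\,\diam(\Sset)\leq(M-m)/2$. The map $\Psi(x):=-f^\circ(x)-\nu(x-p)$ is Lipschitz and strongly monotone. It is therefore a bijection of $\real^n$, whose inverse is Lipschitz and strongly monotone with some modulus $\mu'>0$.

Let $X:=\frac{M+m}{2}\ball$, and let $\xi(x)\in X$ solve \eqref{eq:vi} for the map $\Psi^{-1}(\cdot)-x$. Adding the inequalities for $\xi_i=\xi(x_i)$, $i=1,2$, gives
\[
(x_1-x_2)^\top(\xi_1-\xi_2)\geq\big(\Psi^{-1}(\xi_1)-\Psi^{-1}(\xi_2)\big)^\top(\xi_1-\xi_2)\geq\mu'\|\xi_1-\xi_2\|^2 .
\]
So $\xi(\cdot)$ is monotone and Lipschitz. By uniqueness, $\xi(x)=\Psi(x)$ whenever $\Psi(x)\in X$. This includes all $x\in\Sset$ with $\|f^\circ(x)\|\leq m$. The field $f(x):=-\xi(x)-\nu(x-p)$ has the required properties.
\end{proof}

We come to the construction behind the lower bound.

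\begin{lemma}\label{lem:orbit}
Let $p\in\Int(\Sset)$ and $g:=\nabla\ell(p)$. Suppose that $w,z$ are orthonormal vectors with
\[
g^\top w=-a,\qquad g^\top z=0,\qquad q:=w^\top\nabla^2\ell(p)\,w>0 .
\]
Let $1<m\leq2$. Then there are a globally Lipschitz admissible field $f^\circ$ with equilibrium $p$, and a compact set $\mathcal C\subset\Int(\Sset)$ containing $p$, such that, for the closed loop \eqref{eq:cbf} of $f^\circ$:
\begin{enumerate}
\item $\mathcal C$ is forward invariant, and $\|f^\circ\|\leq m$ on $\mathcal C$.
\item $\mathcal C$ contains a nonempty open set of states whose trajectories do not converge to $p$.
\item $\mathcal C$ contains a nonconstant periodic orbit, along which $f^\circ$ coincides with an admissible affine field.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:orbit}]
Put
\[
J:=wz^\top-zw^\top,\qquad\Pi:=ww^\top+zz^\top,\qquad Q:=I-\Pi .
\]
Then $Jz=w$, $g^\top Jy=-a\,z^\top y$ and $\|Qg\|<\|g\|$. Fix constants
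\[
\frac{\|Qg\|}{\|g\|}<\beta<1,\qquad k:=\frac{3}{1-\beta},\qquad C:=7k+20 .
\]
Let $D_\rho:=\{y\mid Qy=0,\ \|y\|\leq\rho\}$ be the flat disc of radius $\rho$. Write $e(y):=y-\proj_{D_\rho}(y)$ and $d:=\|e\|$. Note that $Qe=Qy$, and that $\Pi e$ is a nonnegative multiple of $\Pi y$, which vanishes if $\|\Pi y\|\leq\rho$. In particular,
\begin{equation}\label{eq:orth}
e^\top Jy=0,\qquad e^\top y\geq0 .
\end{equation}
For parameters $\varepsilon,\rho,\delta$, to be chosen in this order, define
\[
\varphi(y):=Jy-k\,e(y)-\delta y,\qquad f^\circ(x):=\varphi\Big(\frac{x-p}{\varepsilon}\Big).
\]
The map $e$ is Lipschitz and monotone, being the gradient of the convex function $d^2/2$. So $f^\circ$ is globally Lipschitz, and it is admissible with equilibrium $p$ whenever $\delta>0$.

Use the variables $x=p+\varepsilon y$ and $t=\varepsilon\tau$, and denote $d/d\tau$ by a prime. Put $g_\varepsilon(y):=\nabla\ell(p+\varepsilon y)$ and $H_\varepsilon(y):=\nabla^2\ell(p+\varepsilon y)$. The closed loop becomes
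\begin{equation}\label{eq:scaled}
y'=v=\varphi+u,\qquad u=\chi\big(y,\varphi(y)\big)\frac{g_\varepsilon}{\|g_\varepsilon\|},\qquad\chi(y,\xi):=\frac{[-a-g_\varepsilon(y)^\top\xi]_+}{\|g_\varepsilon(y)\|}.
\end{equation}
Since $\lambda h=\|u\|/\|g_\varepsilon\|$, Lemma \ref{lem:energy} reads
\begin{equation}\label{eq:Escaled}
E'=v^\top\varphi'+\varepsilon\frac{\|u\|}{\|g_\varepsilon\|}\,v^\top H_\varepsilon v .
\end{equation}

\paragraph{Step 1: locating the correction.}
We claim that there is $r\in(0,1/4]$ such that the following hold whenever $0<\varepsilon\leq r$, $|\rho-1|\leq r$ and $0\leq\delta\leq r$:
\begin{itemize}
\item[(a)] $p+2\varepsilon\ball\subset\Int(\Sset)$, $0<\|g_\varepsilon\|\leq2\|g\|$ on $2\ball$, and $\chi$ is $1$-Lipschitz in each argument on $2\ball\times2\ball$.
\item[(b)] If $d(y)\leq r$, then $\|y\|\leq3/2$ and $\|\varphi(y)\|\leq m$.
\item[(c)] If $d(y)\leq r$ and $u(y)\neq0$, then
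\[
\|y-z\|\leq\tfrac14,\qquad v^\top H_\varepsilon v\geq\tfrac q2,\qquad e^\top u\leq\beta\,d\,\|u\| .
\]
\end{itemize}
Property (a) holds for small $r$ because $g_\varepsilon$ tends to the nonzero constant $g$ in $C^1(2\ball)$. Property (b) follows from $\|y\|\leq1+2r$ and $\|\varphi\|\leq(1+r)(1+2r)+kr$.

Suppose that (c) fails along a sequence with $r\to0$. Along a subsequence, the offending points $y$ converge to some $y_\infty\in D_1$, and $\varphi\to Jy_\infty$, $g_\varepsilon\to g$. As $u\neq0$ means $g_\varepsilon^\top\varphi<-a$, we get $z^\top y_\infty\geq1$, that is, $y_\infty=z$. Consequently $u\to0$, $v\to w$ and $v^\top H_\varepsilon v\to q$. Furthermore, $\Pi e$ is parallel to $\Pi y\to z$, and $g^\top z=0$. Hence $|g_\varepsilon^\top e|\leq(\|Qg\|+o(1))\,d$. All three inequalities in (c) thus hold eventually, a contradiction.

\paragraph{Step 2: choosing the disc.}
Let $\rho_*$ be the largest radius in $[0,2]$ such that
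\begin{equation}\label{eq:feasible}
g_\varepsilon(y)^\top Jy\geq-a
\end{equation}
for all $y\in D_{\rho_*}$. As $\varepsilon\to0$, the left side tends to $-a\,z^\top y$ uniformly on $D_2$, so $\rho_*\to1$. Fix $\varepsilon\leq r$ with $|\rho_*-1|\leq r/2$, and put $c:=\varepsilon q/(8\|g\|)$.

By maximality of $\rho_*$, there are arbitrarily small $\eta>0$ such that \eqref{eq:feasible} fails somewhere on the rim of $D_{\rho_*+\eta}$. Fix such an $\eta$ with
\begin{equation}\label{eq:eta}
7\eta\leq r,\qquad kC\eta\leq c,\qquad 2C^2\eta\leq1,
\end{equation}
and set
\[
\rho_1:=\rho_*+\eta,\qquad\rho:=\rho_*+2\eta .
\]
Step 1 then applies for every $\delta\in[0,\eta]$. Also, $\rho^2-\rho_1^2=\eta(\rho+\rho_1)>\eta$.

\paragraph{Step 3: an invariant neighborhood of the disc.}
Let $\delta\in[0,\eta]$, $d(y)\leq r$ and $\bar y:=\proj_{D_{\rho_*}}(y)$. Then
\[
\chi(\bar y,J\bar y)=0,\qquad\|y-\bar y\|\leq d+2\eta,\qquad\|\varphi(y)-J\bar y\|\leq(k+1)d+4\eta .
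\]
By (a) and (b), it follows that $\|u\|\leq(k+2)d+6\eta$. Where $0<d\leq r$, \eqref{eq:orth} and (c) give
\[
d'=\frac{e^\top v}{d}\leq-kd+\beta\|u\|\leq(2\beta-3)d+6\eta\leq-d+6\eta .
\]
Hence the compact set $\Tset:=\{y\mid d(y)\leq7\eta\}$ is forward invariant, and its trajectories satisfy $d<7\eta$ at all positive times. Moreover,
\begin{equation}\label{eq:usmall}
\|u\|\leq C\eta\quad\text{on }\Tset .
\end{equation}
With $\mathcal C:=p+\varepsilon\Tset$, this and (b) prove item 1.

\paragraph{Step 4: the undamped system gains energy.}
Let $E_0,u_0$ denote $E,u$ for $\delta=0$, and write $\zeta:=Qy$. On $\Tset$, define
\begin{equation}\label{eq:Z}
Z:=2E_0-2k^2\|\zeta\|^2=\|\Pi y\|^2+k^2d^2-2k^2\|\zeta\|^2-\|u_0\|^2 ,
\end{equation}
where the equality uses \eqref{eq:orth}. From $\|\zeta\|\leq d\leq7\eta$, \eqref{eq:eta} and \eqref{eq:usmall}, we have $\big|Z-\|\Pi y\|^2\big|\leq2C^2\eta^2\leq\eta$. Therefore
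\begin{equation}\label{eq:linearzone}
y\in\Tset,\quad Z(y)\leq\rho_1^2\quad\Longrightarrow\quad\|\Pi y\|<\rho .
\end{equation}
Take $\delta=0$, and consider a trajectory in $\Tset$ while $\|\Pi y\|<\rho$. There, $\varphi=Jy-k\zeta$, so $v^\top\varphi'=-k\|\zeta'\|^2$ and $Qu=\zeta'+k\zeta$. Squaring the last identity gives
\[
-k\|\zeta'\|^2-k^2(\|\zeta\|^2)'=k^3\|\zeta\|^2-k\|Qu\|^2 .
\]
By (a) and (c), the last term of \eqref{eq:Escaled} is at least $2c\|u\|$. Using \eqref{eq:eta} and \eqref{eq:usmall}, we obtain almost everywhere
\begin{equation}\label{eq:Zdot}
\tfrac12Z'\geq k^3\|\zeta\|^2-k\|u\|^2+2c\|u\|\geq k^3\|\zeta\|^2+c\|u\| .
\end{equation}
Define
\[
\Rset:=\{y\in\Tset\mid Z\geq\rho_1^2\},\qquad\Uset:=\{y\mid d<7\eta,\ Z>\rho_1^2\}\subset\Rset .
\]
The set $\Rset$ is compact and does not contain $0$. The set $\Uset$ is open, and it contains the rim of $D_\rho$ by \eqref{eq:linearzone}.

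By \eqref{eq:linearzone} and \eqref{eq:Zdot}, $Z$ is nondecreasing near any time at which $Z\leq\rho_1^2$. So each of the inequalities $Z\geq\rho_1^2$ and $Z>\rho_1^2$ persists forward in time. Suppose that a trajectory starting in $\Rset$ has $Z=\rho_1^2$ at $\tau=2\pi$. Then $Z\equiv\rho_1^2$ on $[0,2\pi]$, and \eqref{eq:Zdot} forces $\zeta\equiv0$ and $u\equiv0$. The trajectory thus solves $y'=Jy$ and covers the whole rim of $D_{\rho_1}$ without any correction. This contradicts the choice of $\eta$. Denoting the flow of \eqref{eq:scaled} by $\Phi^\delta_\tau$, we conclude that $\Phi^0_\tau(\Rset)\subset\Uset$ for all $\tau\geq2\pi$.

\paragraph{Step 5: adding damping.}
Keep $Z$, $\Rset$ and $\Uset$ as defined in Step 4. By compactness and continuous dependence on $\delta$, we can fix $\delta\in(0,\eta]$ such that $\Phi_\tau^\delta(\Rset)\subset\Uset$ for all $\tau\in[2\pi,4\pi]$. Every $\tau\geq2\pi$ is a sum of numbers from this interval, and $\Uset\subset\Rset$. Hence
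\begin{equation}\label{eq:trap}
\Phi^\delta_\tau(\Rset)\subset\Uset\qquad\text{for all }\tau\geq2\pi .
\end{equation}
No trajectory starting in $\Uset$ converges to $0$, which proves item 2.

\paragraph{Step 6: the periodic orbit.}
Let $A:=J-kQ-\delta I$, so that $\varphi(y)=Ay$ for $\|\Pi y\|\leq\rho$. By (c), the closed loop is $y'=Ay$ on $\Tset\cap\{\|\Pi y\|<3/4\}$. In particular, a nonzero $\Pi y$ never reaches zero. Its polar angle $\phi$, measured from $z$ towards $w$, satisfies
\[
\phi'=1+\frac{(Jy)^\top u}{\|\Pi y\|^2},\qquad|\phi'-1|\leq\tfrac43C\eta\leq\tfrac12 .
\]
So, for $y\in\Tset$ with $\Pi y\neq0$, the state $y^+$ reached after exactly two turns is well defined and depends continuously on $y$. It is reached at a time greater than $2\pi$.

Consider the compact convex set and the map
\[
B:=[\tfrac14,\rho_1^2]\times\{\zeta\mid\Pi\zeta=0,\ \|\zeta\|\leq7\eta\},\qquad Y(s,\zeta):=\sqrt{s+k^2\|\zeta\|^2}\;w+\zeta .
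\]
On $B$ we have $\|\Pi Y\|^2\leq s+\eta<\rho^2$, so $Y\in\Tset$. By (c), $u_0$ vanishes at all points of $\Tset$ orthogonal to $z$. Hence \eqref{eq:Z} gives $Z(Y(s,\zeta))=s$. Conversely, by \eqref{eq:Z} and \eqref{eq:linearzone}, a point $y\in\Tset$ with $\Pi y$ a positive multiple of $w$ and $Z(y)\in[\frac14,\rho_1^2]$ equals $Y(Z(y),Qy)$.

For $y=Y(s,\zeta)$, put $s^+:=Z(y^+)$ and $\zeta^+:=Qy^+$. Since $\Tset$ is invariant,
\[
(s,\zeta)\mapsto\Big(\proj_{[1/4,\,\rho_1^2]}(2s-s^+),\ \zeta^+\Big)
\]
maps $B$ continuously into itself. By Brouwer's theorem, it has a fixed point $(s,\zeta)$. As in the Poincar\'e--Miranda argument, we exclude the two endpoints for $s$:
\begin{itemize}
\item If $s=\rho_1^2$, then $y\in\Rset$, and \eqref{eq:trap} gives $s^+>s$. The first component of the image is then smaller than $s$.
\item If $s=1/4$, then $\|\Pi y\|<3/4$, and the whole trajectory solves $y'=Ay$. Thus $\zeta=\zeta^+=e^{-4\pi(k+\delta)}\zeta$, so $\zeta=0$ and $s^+=e^{-8\pi\delta}s<s$. The first component of the image is then larger than $s$.
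\end{itemize}
Therefore $1/4<s<\rho_1^2$, which implies $s^+=s$. Together with $\zeta^+=\zeta$, this gives $y^+=y$, so $y$ lies on a nonconstant periodic orbit.

This orbit does not meet $\Rset$. If it did, \eqref{eq:trap} and periodicity would give $y\in\Uset$, whereas $Z(y)<\rho_1^2$. By \eqref{eq:linearzone}, the orbit lies in $\{\|\Pi y\|<\rho\}$, where $f^\circ(x)=A(x-p)/\varepsilon$. This affine field is admissible, because $A+A^\top\preceq-2\delta I$. Item 3 follows.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat the upper and the lower bound separately.

\paragraph{Item 1.}
Since $\theta(h)<\infty$, $\Sset$ is convex by Lemma \ref{lem:convex}. Let $f\in\Fset_M$, with modulus $\mu$. We show that the last term of \eqref{eq:Edot} is nonpositive. Only points with $\lambda>0$ matter. At such points $\nabla h^\top v=-ah$, and $\|v\|<\|f\|\leq M$ by Lemma \ref{lem:energy}.
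\begin{itemize}
\item If $h=0$, then $v$ is orthogonal to $\nabla h$, and $v^\top\nabla^2h\,v\leq0$ by Lemma \ref{lem:convex}.
\item If $h>0$, then $v\neq0$ and $|\nabla\ell^\top v|/\|v\|=a/\|v\|>a/M\geq\theta(h)$. By \eqref{eq:theta}, $v^\top\nabla^2\ell\,v\leq0$.
\end{itemize}
Applying strong monotonicity to difference quotients along a trajectory gives $v^\top\dot f\leq-\mu\|v\|^2$. Hence, almost everywhere,
\begin{equation}\label{eq:decay}
\dot E\leq-\mu\|v\|^2 .
\end{equation}
Next, $v$ vanishes in $\Sset$ only at $x_e$. Indeed, let $v(x)=0$. If $\lambda=0$, then $f(x)=0$. If $\lambda>0$, then $h(x)=0$ by \eqref{eq:kkt}, and Lemma \ref{lem:convex} gives
\[
(x-x_e)^\top f(x)=\lambda\nabla h(x)^\top(x_e-x)\geq0 .
\]
In both cases, strong monotonicity yields $x=x_e$.

The function $E$ is continuous, $E(x_e)=0$ and $E\geq\|v\|^2/2$. As $\Sset$ is compact, the sublevel sets of $E$ form a neighborhood basis of $x_e$ in $\Sset$, and \eqref{eq:decay} gives Lyapunov stability. It also gives $\int_0^\infty\|v\|^2dt<\infty$. Since $v$ is Lipschitz in time, $v(x(t))\to0$, and so $x(t)\to x_e$.

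\paragraph{Items 2 and 3.}
By hypothesis, there are $p\in\Int(\Sset)$ and a unit vector $w$ with $w^\top\nabla^2\ell(p)w>0$ and $b:=|\nabla\ell(p)^\top w|>a/M$. Replacing $w$ by $-w$ if needed, assume $\nabla\ell(p)^\top w=-b$. There is a unit vector $z$ orthogonal to both $w$ and $\nabla\ell(p)$. In item 2 this is because $n\geq3$, and in item 3 because the two vectors are parallel.

Multiplying the field, the gain and $M$ by the same positive constant only rescales time in \eqref{eq:cbf}. Using the constant $b/a$, we may assume that $a=b$ and $M>1$. Apply Lemma \ref{lem:orbit} with $m:=\min\{2,(1+M)/2\}$, and then Lemma \ref{lem:trunc}. We obtain $f\in\Fset_M$, with equilibrium $p$, that agrees with $f^\circ$ on $\mathcal C$. The two closed loops then agree on the forward-invariant set $\mathcal C$, so both conclusions follow from Lemma \ref{lem:orbit}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
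The first claim is part of Lemma \ref{lem:convex}. For the second, let $c_0,c_1,c_2$ denote constants depending only on $h$. Take $x\in\Int(\Sset)$, a nearest point $y\in\partial\Sset$, and a unit vector $w$. Since $\Sset$ is compact and $\nabla h\neq0$ on $\partial\Sset$, we have $\|x-y\|\leq c_0h(x)$. Let $w_T$ be the component of $w$ orthogonal to $\nabla h(y)$. Then
\[
\|w-w_T\|=\frac{|\nabla h(y)^\top w|}{\|\nabla h(y)\|}\leq c_1\big(h(x)+|\nabla h(x)^\top w|\big).
\]
By Lemma \ref{lem:convex}, $w_T^\top\nabla^2h(y)w_T\leq0$. As $\nabla^2h$ is bounded and Lipschitz on $\Sset$, it follows that
\[
w^\top\nabla^2h(x)w\leq c_2\big(h(x)+|\nabla h(x)^\top w|\big).
\]
With $s:=|\nabla\ell(x)^\top w|$, this reads $w^\top\nabla^2\ell(x)w\leq c_2(1+s)-s^2$. The right side is negative for $s\geq c_2+1$, so $\theta(h)\leq c_2+1$.

Finally, consider \eqref{eq:holder}. The factor $x_1-\|x\|^4$ is concave, is positive somewhere, and tends to $-\infty$ at infinity. So $\Sset$ is compact and convex, and $\nabla h\neq0$ on $\{h=0\}$. The term $x_1\|x\|^{1+\alpha}$ is smooth away from $0$ and positively homogeneous of degree $2+\alpha$. Hence it is $C^2$ with $\alpha$-H\"older Hessian, and the other terms of $h$ are $C^3$. At $x=(t,0,\dots,0)$, symmetry gives $\partial_2\ell=\partial_{12}\ell=0$, and, as $t\downarrow0$,
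\[
\partial_1\ell\sim t^{-1},\qquad\partial_{11}\ell\sim-t^{-2},\qquad\partial_{22}\ell\sim(1+\alpha)t^{\alpha-1}.
\]
For $w=(t^{(1+\alpha)/2},1,0,\dots,0)$, we thus have $\|w\|\to1$ and
\[
w^\top\nabla^2\ell\,w\sim\alpha\,t^{\alpha-1}>0,\qquad\nabla\ell^\top w\sim t^{(\alpha-1)/2}\to\infty .
\]
Therefore $\theta(h)=\infty$.
\end{proof}

\end{document}
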